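# Ladder Learner: The Price of Per-Entity Incremental Learning on Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems keep personalized models fresh by storing one record per user or item and updating only the records that a new observation involves. We ask how much accuracy this design gives up against retraining on all the data. With $n$ entities and $T$ observations, an unrestricted learner has regret $O(n\log T)$. The best guarantee we know of for per-entity updates on arbitrary traffic is $O(\sqrt{nT})$.

For two crossed random effects we propose Ladder Learner, which uses records of polylogarithmic size. Its regret is $O(n\log n\log T)$ for the linear model, and the same up to an additive start-up term for the logistic model. We prove that this rate is optimal even with unlimited records. We also prove that a polylogarithmic price is impossible in general. With four crossed effects, every per-entity learner loses more than any power of $\log n$. With polylogarithmically many, it loses a factor $n^{1/2-\epsilon}$. These lower bounds come from locally decodable codes.

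**Keywords:** Mixed-effect Models; Incremental Online Learning; Regret; Locally Decodable Codes

## 1 Introduction

Personalized response prediction commonly adds per-entity random effects to a slowly changing global model [29]. Retraining these effects offline takes hours. The Lambda Learner of Ramanath et al. [24] therefore keeps them in a key-value store, and updates each key from its own mini-batches using a quadratic summary of its past. Rating systems such as Elo also work this way. The design scales because an observation touches only the records of the entities that appear in it. We call such a learner *local*.

Ramanath et al. show that their updates improve on a stale model, up to a cubic remainder. Their experiments pursue a larger question: can incremental updates keep up with an ideal batch model that is retrained instantly? Once effects are crossed, there are two obstacles.

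* **Misleading counts.** Suppose user 1 has seen only ad 1, and user 2 only ad 2, many times each. All four per-entity Hessians are large, yet the score of user 1 on ad 2 is unidentified. The relevant uncertainty lies in the joint Hessian, which no record holds.
* **Slow information.** Two records exchange information only when the traffic brings them together. The data may determine a score long before the records that must predict it can know it.

In this paper, we show that the first obstacle can be overcome with small records when there are two crossed effects. The second then costs a factor of order $\log n$. With more effects, the second obstacle becomes severe for every update rule.

### 1.1 Related Work

Online gradient descent is local and has regret $O(\sqrt{nT})$ [30]. Tang et al. [28] use this to analyze Elo on arbitrary schedules. Olesker-Taylor and Zanetti [22] obtain fast estimation rates for averaged Elo, assuming i.i.d. pairs and paying for a spectral gap. Online Newton Step has regret $O(n\log T)$ but maintains a shared $n\times n$ matrix [16]. Backfitting for crossed effects makes repeated passes over the data [13]. Gatmiry and Schneider [12] study learning when each round sees only some earlier rounds, which is the kind of constraint locality imposes. To our knowledge, neither polylogarithmic regret per entity on arbitrary traffic nor a lower bound on the price of locality has appeared for crossed effects.

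From the algorithmic point of view, we borrow several ideas. Our coarse update uses the balance identity behind Rank Centrality [21]. Representing scores by phases comes from angular synchronization [27, 7], and refining them at increasing frequencies from phase estimation [20]. Training each accuracy level only on the instances it cannot answer follows Auer [2]. Using a fresh sketch in each round follows Ahn et al. [1]. Our growth argument resembles those for graph spanners [4, 11]. The new ingredient is a hierarchy of frozen, locally built summaries whose height is logarithmic on any traffic and whose noise does not grow with the height.

From the coding point of view, our hard instances use the matching vector families of Grolmusz [15] and Dvir et al. [9], with the decoding polynomials of Efremenko [10]. Our contribution there is the reduction from these locally decodable codes [19] to local learning.

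### 1.2 Our Contributions

There are four contributions. 1) We give a local learner for two crossed effects with polylogarithmic regret per entity, record size and update time. 2) We prove that its rate $n\log n\log T$ is minimax among local learners. 3) We prove that the price of locality is superpolylogarithmic for four effects and polynomial for polylogarithmically many. 4) We extend the learner to ad selection, with near-optimal bandit regret.

### 1.3 Terminology and Notation

There are $n$ entities and $T$ instances, with $T\ge n\ge3$ known. We write $\Lambda=\log T$ and $\sigma(s)=1/(1+e^{-s})$. The symbol $e_x$ is a standard basis vector and $\mathrm i=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean, and $\langle v,v'\rangle=\sum_a v(a)\overline{v'(a)}$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the bound $B\ge1$ below.

## 2 Background

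### 2.1 Crossed Random Effects

The entities are divided into $q$ types. Instance $t$ consists of a set $E_t$ containing one entity of each type, and a fixed-effect offset $\zeta_t\in[-B,B]$. Its score is
$$s_t=\zeta_t+\sum_{i\in E_t}\beta_i,\qquad \beta\in[-B,B]^n\text{ unknown}.$$
The *traffic* $(E_t,\zeta_t)_{t\le T}$ is arbitrary but fixed in advance. Labels are independent and follow one of two models.

* **Logistic:** $y_t\sim\mathrm{Bernoulli}(\sigma(s_t))$, and the loss $f$ is log-loss.
* **Linear:** $y_t-s_t$ has mean zero and magnitude at most 3, and $f$ is squared loss.

Nested effects count as one type. For example, ad, campaign and advertiser intercepts add up to a single coefficient per ad.

### 2.2 Learning on Data Streams

The learner predicts a score $\hat s_t$ and then sees $y_t$. Its regret is
$$R_T=\mathbb E\sum_{t\le T}\big[f(\hat s_t,y_t)-f(s_t,y_t)\big].$$
Exponential weights over a grid of mesh $1/(qT)$ gives $R_T=O(q^2n\log(qT))$ for both losses [6]. For fixed $q$, this is the batch benchmark $O(n\log T)$.

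In the logistic model, comparing with the best batch fit in hindsight adds only $O(n\log(qT))$. Indeed, each grid point's likelihood ratio against $\beta$ has mean one, so the expected maximum log-ratio is at most the logarithm of the grid size.

### 2.3 Local Incremental Learning

A *local learner* keeps one record per entity. At time $t$ it reads the records of $E_t$, predicts, sees $y_t$, and rewrites those records. It has no other memory of the labels.

Our lower bounds allow unlimited records, unlimited computation, shared randomness and advance knowledge of the traffic. Our algorithm needs none of these.

## 3 Ladder Learning

Let $q=2$. After negating the coefficients of one type,
$$s_t=\zeta_t+\Delta_t,\qquad \Delta_t=\beta_{i_t}-\beta_{j_t}.$$
We allow any pairs $i_t\neq j_t$, so the Bradley–Terry model is included. An instance can be reversed by swapping its entities, negating its offset and any estimate of $\Delta_t$, and replacing $y_t$ by $1-y_t$ (logistic) or $-y_t$ (linear).

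### 3.1 Asynchronous Updates on a Ladder

A *ladder* has a mini-batch size $K$ and a height $D$. Each entity starts with a summary on rung 0 and may acquire summaries on rungs $1,\dots,D$. A completed summary never changes. An instance $(i,j)$ visits rungs $d=0,\dots,D-1$ in order:

1. Apply a *test* to the two rung-$d$ summaries. If it passes, the ladder *answers* with an estimate of $\Delta_t$ and stops.
2. Otherwise, if $i$ or $j$ lacks rung $d+1$, the first such entity *absorbs* the instance into its mini-batch for that rung, and the ladder stops. The summary is completed when the mini-batch has $K$ instances.
3. Otherwise, move up one rung.

An instance that reaches rung $D$ *overflows* and is dropped. A ladder absorbs at most $nKD$ instances. We will show that, with high probability, none overflows.

For a summary $x=(i,d)$ with $d\ge1$, let $\Omega_x$ be its mini-batch, with each instance oriented so that $i_t=i$. Write $x^-=(i,d-1)$ and $p(t)=(j_t,d-1)$. By construction, the pair $x^-,p(t)$ failed its test for every $t\in\Omega_x$.

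### 3.2 Formulation for Coarse Updates

Ladder 0 is needed only for the logistic model. It provides a first estimate around which the link can be linearized. Its summaries represent nonnegative vectors in $\mathbb R^n$:
$$V_{(i,0)}=e_i,\qquad V_x=\frac12V_{x^-}+\frac12\,\frac{\sum_{t\in\Omega_x}y_te^{-\zeta_t}V_{p(t)}}{\max\{1,\sum_{t\in\Omega_x}(1-y_t)\}}.\tag{1}$$
Put $P_x=V_x/\|V_x\|_1$. The test for $x=(i,d)$ and $x'=(j,d)$ estimates $\|P_x-P_{x'}\|_1$ within a factor 2. It passes if the estimate is at most a threshold $\delta$. The answer is $\log(\|V_x\|_1/\|V_{x'}\|_1)$.

### 3.3 Formulation for Fine Updates

Each of ladders $1,\dots,L$ receives the instances answered by the preceding ladder, together with the answer $\hat\Delta_t$. Put $\tilde s_t=\zeta_t+\hat\Delta_t$. For a frequency $\omega$, define
$$Y_t=e^{\mathrm i\omega\hat\Delta_t}(1+\mathrm i\omega\hat r_t),\qquad \hat r_t=\begin{cases}(y_t-\sigma(\tilde s_t))/\sigma'(\tilde s_t)&\text{logistic},\\ y_t-\tilde s_t&\text{linear}.\end{cases}$$
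This is a nearly unbiased estimate of $e^{\mathrm i\omega\Delta_t}$.

A summary represents a *guide vector* $w_x$ and a *phase vector* $Z_x$. Their coordinates are the $n(D+1)$ entity–rung pairs. With $g=1.1$ and $\gamma=0.3$, set $w_x=Z_x=\gamma e_x$ on rung 0. On higher rungs, set
$$w_x=\frac gK\sum_{t\in\Omega_x}\frac{w_{x^-}+w_{p(t)}}2+\gamma e_x,\tag{2}$$
$$Z_x=\frac gK\sum_{t\in\Omega_x}\frac{Z_{x^-}+Y_tZ_{p(t)}}2+\gamma e_x.\tag{3}$$
The test estimates $\|(w_x+w_{x'})/2\|^2$ to relative error 5%, and passes if the estimate is at least $0.7$. The answer is
$$\hat\Delta_t+\frac1\omega\operatorname{Arg}\Big(e^{-\mathrm i\omega\hat\Delta_t}\langle GZ_x,GZ_{x'}\rangle\Big),\tag{4}$$
where $G$ is the sketch described next.

The gain $g>1$ makes the $\ell_1$ norm of the guide grow geometrically, while failed tests keep its $\ell_2$ norm below one. This limits the height. The term $\gamma e_x$ makes the guide record the influence of every earlier mini-batch, so the same $\ell_2$ bound also controls the noise.

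### 3.4 Algorithm Details

**Sketches.** The vectors above are stored only through linear sketches. A ladder has one independent test matrix $S^{(d)}$ for each rung, with $C\Lambda$ rows. Its entries are standard Cauchy in ladder 0 and normalized Gaussian otherwise. Every summary stores the images of $V_x$, or of $w_x$, under all these matrices. The test on rung $d$ reads only the image under $S^{(d)}$.

A coarse summary also stores $\|V_x\|_1$. A fine summary also stores $GZ_x$, where $G$ has $m=\lceil C\Lambda K/\omega^2\rceil$ rows and independent $N(0,1/m)$ entries. Different ladders use independent matrices.

Recursions (1)–(3) are linear in the vectors, so all these quantities can be accumulated as instances arrive. Each sketch column is drawn by the entity that owns the coordinate, and reaches other records only through these sums.

**Parameters.** Let $D=\Theta(\log n)$ be the least integer with $\gamma g^D>\sqrt{n(D+1)}$. Fix a large constant $A=A(B)$. Set $K_*=\lceil A^4D^2\Lambda\rceil$ for the logistic model and $K_*=1$ for the linear model. Fine ladder $\ell$ has height $D$, with
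$$K_\ell=4^\ell K_*,\qquad \omega_\ell=\frac{\sqrt{K_\ell}}{A^2D\Lambda}.$$
The target accuracies are $\rho_\ell=2^{-\ell}A\sqrt{\Lambda/K_*}$ for $\ell\ge0$. Let $L\ge1$ be least with $nDK_L\ge T$.

Once $A$ is fixed, the coarse ladder has threshold, height and mini-batch size
$$\delta=\frac{\rho_0}{4e^{2B}}=\Theta\Big(\frac1{\log n}\Big),\qquad D_{\rm c}=\lceil C\delta^{-2}\log n\rceil,\qquad K_{\rm c}=\lceil C\Lambda D_{\rm c}^2\delta^{-2}\rceil.$$
It absorbs at most $N_{\rm c}=nK_{\rm c}D_{\rm c}=O(n\Lambda\log^{11}n)$ instances. In the linear model, ladder 0 simply answers 0, which has error at most $2B\le\rho_0$.

**Prediction.** All answers are clipped to $[-2B,2B]$. We predict $\zeta_t$ plus the last answer obtained. Instances absorbed by ladder 0 are instead predicted by projected gradient descent, run on those instances alone. Algorithm 1 in Appendix A collects the steps.

**Connection to bandits.** Suppose each round presents a user and a set of candidate ads with offsets, all fixed in advance. The learner shows one ad and sees only its label.

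Send the surviving candidates up ladder $\ell$ together, one rung at a time. As soon as one would be absorbed or would overflow, show the first such candidate and end the round. If all are answered, discard those whose estimated score is more than $2\rho_\ell$ below the largest, and go to the next ladder. After ladder $L$, show any survivor. This policy reads the records of the user and candidates, and writes only to the user or the ad shown.

## 4 Theory

We first state the guarantees for two effects and then the limits on all local learners. Proofs are in Appendices B and C.

### 4.1 Two crossed effects ($q=2$)

**Theorem 4.1.** *Ladder Learner is local. It stores $O(\log^7T)$ numbers per entity and uses $O(\log^7T)$ operations per instance. For every traffic sequence and every $\beta\in[-B,B]^n$,*
$$R_T\le Cn\log n\log T\qquad\text{(linear)},$$
$$R_T\le Cn\log n\log T+Cn(\log n)^{11/2}\sqrt{\log T}\qquad\text{(logistic)}.$$

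**Theorem 4.2.** *In the logistic model, compare the bandit policy with always showing the best candidate. The expected number of clicks it loses is*
$$O\Big(\sqrt{nT\log n\log T}+n\log^{11}n\log T\Big).$$

Even unrestricted policies lose $\Omega(\sqrt{nT})$, because a single user already gives a multi-armed bandit [3].

### 4.2 Any number of effects ($q=2,3,\dots$)

**Theorem 4.3.** *Fix $\epsilon>0$ and either model, and let $n$ be sufficiently large. Every local learner has traffic with zero offsets, and coefficients $\beta\in[-1,1]^n$, on which the following bounds hold. The constant $c$ may depend on $\epsilon$ and on a fixed $q$.*

*(a) For fixed $q\ge2$ and $T\ge n^{1+\epsilon}$,*
$$R_T\ge c\,n(\log n)^{q-1}\log T.$$

*(b) For fixed $q\ge4$ and $T\ge n^{1+\epsilon}$,*
$$R_T\ge n\exp\Big(c\,\frac{(\log\log n)^2}{\log\log\log n}\Big)\log T.$$

*(c) For some $q\le(\log n)^{O(1/\epsilon)}$ and all $T\ge n^3$,*
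$$R_T\ge n^{3/2-\epsilon}\log T.$$

**Note:** For two effects, the minimax regret of local learning is therefore $\Theta(n\log n\log T)$. This holds for all $T\ge n^{1+\epsilon}$ in the linear model, and for $\log T\ge\log^9n$ in the logistic model. For logistic horizons between these two thresholds, the bounds agree up to powers of $\log n$.

## 5 System Overview

The algorithm uses the read-train-write pattern of [24]. A request fetches two records. The fixed-effect model enters only through its offset, and no past instance is stored or replayed.

A record holds at most $D_{\rm c}+1$ coarse summaries, each of size $O(D_{\rm c}\Lambda)$. It also holds at most $L(D+1)$ fine summaries, each of size $O(D\Lambda+D^2\Lambda^3)$. An unfinished mini-batch is a running sum of the same size as a summary. Since $D_{\rm c}=O(\Lambda^3)$ and $D,L=O(\Lambda)$, the total is $O(\Lambda^7)$. Processing an instance takes time at most linear in the two records. This proves the resource claims of Theorem 4.1, counting real numbers and elementary operations at unit cost.

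## 6 Conclusion

Whether per-entity updates can replace batch retraining depends on how many effects are crossed. With two, small records suffice on any traffic, and locality costs a factor of order $\log n$. With four, no polylogarithmic factor suffices, so a system that wants batch accuracy needs some shared state or an offline layer.

Our upper bounds assume a correctly specified model, constant scalar effects, and arrivals that do not react to the learner. The constants are large, and we have not evaluated the method empirically. The exact price for $q\ge3$ remains open.

## A Algorithm

**Algorithm 1: Ladder Learner.** Each entity starts with its rung-0 summaries and a rating $b_i=0$. For each instance $(i,j,\zeta_t)$:

1. Set $\hat\Delta=0$.
2. For $\ell=0,\dots,L$, run ladder $\ell$. If it answers, replace $\hat\Delta$ by the clipped answer. Otherwise leave the loop.
3. If ladder 0 absorbs the instance, predict $\hat s_t=\zeta_t+b_i-b_j$. Otherwise predict $\hat s_t=\zeta_t+\hat\Delta$.
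4. Observe $y_t$. If a ladder absorbs the instance, add its terms to the running sums in (1), or in (2) and (3). Complete the summary if the mini-batch is full.
5. If ladder 0 absorbs the instance, add $\eta(y_t-\sigma(\hat s_t))$ to $b_i$ and subtract it from $b_j$, where $\eta=\sqrt{n/N_{\rm c}}$. Clip both to $[-B,B]$.

## B Regret of Incremental Updates

We use three standard facts.

* **Cauchy sketches [17].** If $S$ has $m$ rows of independent standard Cauchy entries and $v$ is fixed, the median of $|Sv|$ is within a factor 2 of $\|v\|_1$, except with probability $2e^{-cm}$.
* **Gaussian sketches [18, 8].** If $G$ has $m$ rows of independent $N(0,1/m)$ entries, $v,v'$ are fixed complex vectors and $0<\varepsilon\le1$, then $|\langle Gv,Gv'\rangle-\langle v,v'\rangle|\le\varepsilon\|v\|\|v'\|$, except with probability $Ce^{-c\varepsilon^2m}$.
* **Vector martingales [23, Theorem 3.5].** If a Hilbert-space martingale starts at zero and its increments have norms at most constants $a_k$, its final value $N$ satisfies $\Pr(\|N\|\ge r)\le2\exp(-r^2/(2\sum_k a_k^2))$.

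To separate the sources of randomness, draw in advance an independent copy of $y_t$ for each ladder and rung, plus one spare copy. Reveal the copy for the ladder and rung whose mini-batch absorbs instance $t$, or the spare if none does. This choice is made before the label is seen, so the law of the process is unchanged. Each ladder now has its own independent labels and sketches. The ratings $b_i$ never affect a ladder.

Call a test *accurate* if it attains the precision stated in Section 3.

**Lemma B.1.** *Condition on the randomness of the ladders before $\ell$. This fixes the input of ladder $\ell$. The membership of its rung-$d$ mini-batches is determined by $S^{(0)},\dots,S^{(d-1)}$ and, only when $\ell=0$, by its labels on rungs below $d$. With probability at least $1-T^{-3}$, all its tests are accurate.*

*Proof.* No ladder affects an earlier one, which gives the first claim. For the second, use induction on $d$. The mini-batches on rung $d$ are determined by the tests below rung $d$, and so is the set of instances tested on rung $d$. The vectors tested there are determined by the mini-batches up to rung $d$ and, only in ladder 0, by their labels. The outcomes of these tests additionally use $S^{(d)}$.

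In particular, the pairs and vectors tested on rung $d$ are independent of $S^{(d)}$. The sketch bounds and a union bound over polynomially many tests finish the proof. ∎

**Lemma B.2.** *With probability at least $1-2T^{-3}$, the coarse ladder never overflows and all its answers have error at most $\rho_0$.*

*Proof.* Put $\varepsilon=\delta/D_{\rm c}$. By Lemma B.1, the labels on a rung are independent of the membership of its mini-batches. For a full mini-batch, the sums
$$\sum_{t\in\Omega_x}y_te^{-s_t}\qquad\text{and}\qquad\sum_{t\in\Omega_x}(1-y_t)$$
have bounded independent terms and the same mean $\sum_t(1-\sigma(s_t))\ge cK_{\rm c}$. Since $K_{\rm c}\ge C\Lambda/\varepsilon^2$, Hoeffding's inequality [25] shows that both are positive and their ratio lies in $[e^{-\varepsilon},e^\varepsilon]$. This holds for all full mini-batches, except with probability $T^{-3}$. Assume this event and accurate tests.

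*Accuracy.* Define the linear functional $\phi(V)=\sum_aV(a)e^{\beta_a}$. Since $e^{-\zeta_t}e^{\beta_{j_t}}=e^{\beta_i}e^{-s_t}$, induction in (1) gives
$$|\log\phi(V_{(i,d)})-\beta_i|\le d\varepsilon\le\delta.\tag{5}$$
A passed test gives $\|P_x-P_{x'}\|_1\le2\delta$, and hence $|\log\phi(P_x)-\log\phi(P_{x'})|\le2e^{2B}\delta$. Since $\|V_x\|_1=\phi(V_x)/\phi(P_x)$, the answer has error at most $2\delta+2e^{2B}\delta\le\rho_0$.

*Height.* The induction for (5) also shows that each of the two terms in (1) has $\phi$-value in $[c,C]$. Their $\ell_1$ norms therefore lie in such an interval too. Thus, for some $\alpha\in[c,1-c]$, the vector $P_x$ is a convex combination of the vectors
$$\alpha P_{x^-}+(1-\alpha)P_{p(t)},\qquad t\in\Omega_x.$$
Each of these pairs failed its test, so $\|P_{x^-}-P_{p(t)}\|_1\ge\delta/2$. For Shannon entropy $H$, Pinsker's inequality [26] gives
$$H(\alpha P+(1-\alpha)Q)\ge\alpha H(P)+(1-\alpha)H(Q)+\tfrac12\alpha(1-\alpha)\|P-Q\|_1^2.$$
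By concavity and induction, $H(P_{(i,d)})\ge cd\delta^2$. Entropy is at most $\log n$, so no summary on rung $D_{\rm c}$ is completed. An overflow would require two such summaries. ∎

For the fine ladders, define
$$\tau_\ell=K_\ell^{-1/2}\ \ \text{(linear)},\qquad \tau_\ell=K_\ell^{-1/2}+A^2D\Lambda/K_\ell\ \ \text{(logistic)}.$$
Our parameter choices imply
$$\tau_\ell\le2\sqrt{\Lambda/K_\ell},\qquad \omega_\ell\sqrt{\Lambda/K_\ell}\le A^{-2},\qquad K_\ell\tau_\ell^2\le2+2\Lambda4^{-\ell}.\tag{6}$$

**Lemma B.3.** *Fix an input to ladder $\ell\ge1$ whose estimates have error at most $\rho_{\ell-1}$. Fix test sketches for which all its tests are accurate. Then the ladder never overflows. Moreover, there is an event $\mathcal G_\ell$ of probability at least $1-T^{-3}$ on which every answer has error at most $\rho_\ell$. Each answer also satisfies*
$$\mathbb E[\mathrm{error}^2\,\mathbf 1_{\mathcal G_\ell}]\le C\tau_\ell^2.$$

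*Proof.* Drop the subscript $\ell$ from $K,\omega,\tau$. Constants in the error bounds below do not depend on $A$. By Lemma B.1, the mini-batches and guide vectors are fixed. Only the labels and $G$ remain random.

*Step 1: height.* A failed test implies that the midpoint has squared norm at most $3/4$. The vector $e_x$ is orthogonal to all guide vectors on lower rungs. So (2) gives
$$\|w_x\|^2\le\tfrac34g^2+\gamma^2<1.\tag{7}$$
Guide vectors are nonnegative, so induction also gives $\|w_{(i,d)}\|_1\ge\gamma g^d$. By (7), $\|w_x\|_1\le\sqrt{n(D+1)}$. Hence no summary on rung $D$ is completed, and nothing overflows.

A passed test implies that the midpoint has squared norm at least $2/3$. Together with (7), this gives
$$\langle w_x,w_{x'}\rangle\ge\tfrac13.\tag{8}$$

*Step 2: removing the true phases.* Write $\beta_x$ for the coefficient of the entity that owns $x$. Set
$$U_x(a)=e^{-\mathrm i\omega(\beta_x-\beta_a)}Z_x(a),\qquad Y'_t=e^{-\mathrm i\omega\Delta_t}Y_t.$$
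Then $U$ satisfies (3) with $Y'_t$ in place of $Y_t$, and
$$\langle Z_x,Z_{x'}\rangle=e^{\mathrm i\omega(\beta_x-\beta_{x'})}\langle U_x,U_{x'}\rangle.\tag{9}$$
Let $\bar U$ solve the same recursion with $\mathbb EY'_t$ in place of $Y'_t$.

*Step 3: bias.* Put $r_t=\Delta_t-\hat\Delta_t$, so that $r_t^2\le4A^2\Lambda/K$. In the linear model, $\mathbb E\hat r_t=r_t$. In the logistic model, Taylor's theorem and $|\tilde s_t|\le3B$ give $|\mathbb E\hat r_t-r_t|\le Cr_t^2$. Also $|1+\mathrm i\omega r_t-e^{\mathrm i\omega r_t}|\le\omega^2r_t^2/2$.

Therefore $b=\max_t|\mathbb EY'_t-1|$ is at most $C\omega^2A^2\Lambda/K$ in the linear model, and at most $C(\omega^2+\omega)A^2\Lambda/K$ in the logistic model. In both cases,
$$Db\le C\omega\tau\le C/A^2.$$
Unroll the recursions. The entry $w_x(a)$ is a sum of nonnegative path weights. In $\bar U_x(a)$, each weight is multiplied by at most $D$ factors $\mathbb EY'_t$. Thus
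$$|\bar U_x(a)-w_x(a)|\le((1+b)^D-1)\,w_x(a).$$
For large $A$, (7) now yields
$$\|\bar U_x-w_x\|\le C\omega\tau,\qquad\|\bar U_x\|\le2.\tag{10}$$

*Step 4: noise.* Regard the completed vectors $U_x$ as the rows of a square matrix. The recursions read
$$U=MU+\gamma I,\qquad \bar U=\bar M\bar U+\gamma I,$$
where $M$ is strictly triangular and $\bar M=\mathbb EM$. Since $(I-\bar M)^{-1}=\bar U/\gamma$, we get $U-\bar U=\gamma^{-1}\bar U(M-\bar M)U$. Row by row,
$$U_x-\bar U_x=\frac g{2\gamma K}\sum_a\bar U_x(a)\sum_{t\in\Omega_a}(Y'_t-\mathbb EY'_t)\,U_{p(t)}.\tag{11}$$

Let $N_x$ be this sum with $U_{p(t)}$ replaced by $U_{p(t)}\mathbf 1\{\|U_{p(t)}\|\le3\}$. Order its terms by the rung of $a$. Each instance lies in only one mini-batch, and $U_{p(t)}$ depends only on labels from lower rungs. The terms are therefore martingale differences.

Since $|Y'_t-\mathbb EY'_t|\le C\omega$, each of the $K$ terms belonging to $a$ has norm at most $C\omega|\bar U_x(a)|/K$. By (10), the squares of these bounds sum to at most $C\omega^2/K$. Consequently,
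$$\Pr\big(\|N_x\|\ge\lambda\omega/\sqrt K\big)\le2e^{-c\lambda^2},\qquad\mathbb E\|N_x\|^2\le C\omega^2/K.\tag{12}$$

At most $T$ summaries lie above rung 0. So, except with probability $T^{-3}/2$, every $x$ satisfies
$$\|N_x\|\le C\omega\sqrt{\Lambda/K}\le1.\tag{13}$$
On this event, induction on the rung shows that no truncation occurs, that $U_x-\bar U_x=N_x$, and that $\|U_x\|\le3$.

*Step 5: the answer.* The matrix $G$ is independent of the phase vectors and of the pairs that are answered. Except with probability $T^{-3}/2$, it preserves all their inner products to within $(\omega/\sqrt K)\|Z_x\|\|Z_{x'}\|$. Let $\mathcal G_\ell$ be the intersection of this event with (13).

On $\mathcal G_\ell$, equations (8)–(10) give
$$e^{-\mathrm i\omega\hat\Delta_t}\langle GZ_x,GZ_{x'}\rangle=e^{\mathrm i\omega r_t}(h+\xi),$$
where $h\ge1/3$ is real and
$$|\xi|\le C\big(\|N_x\|+\|N_{x'}\|+\omega\tau\big).$$
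By (6) and (13), $|\xi|\le C/A^2$ and $|\omega r_t|\le2/A$. For large $A$, the principal argument is therefore $\omega r_t+\operatorname{Arg}(h+\xi)$. The answer (4) has error at most $C|\xi|/\omega$, and clipping cannot increase it.

By (6) and (13), this error is at most $C\sqrt{\Lambda/K}$, which is at most $\rho_\ell$ once $A\ge C$. By (12), its second moment on $\mathcal G_\ell$ is at most $C\tau^2$. ∎

### B.1 Proof of Theorem 4.1

Locality is immediate from Algorithm 1, and Section 5 proves the resource bounds.

Projected gradient descent runs on at most $N_{\rm c}$ instances, with gradients of norm at most $\sqrt2$. For every realization, its regret against $\beta$ on those instances is at most [30]
$$\frac{\|\beta\|^2}{2\eta}+\eta N_{\rm c}\le C\sqrt{nN_{\rm c}}\le Cn(\log n)^{11/2}\sqrt\Lambda.$$
This term is absent in the linear model.

The route of an instance is decided before its label is seen. Hence every other instance has conditional expected regret at most $(\hat s_t-s_t)^2\le C$.

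Apply Lemmas B.1–B.3 to successive ladders. Their conclusions hold together except with probability $2(L+1)T^{-3}$. The exceptional event contributes $O(1)$, so we restrict to its complement.

Instances absorbed by ladder 1 contribute at most $nDK_1\rho_0^2=O(nD\Lambda)$.

For the remaining instances, condition on ladder 0 and on all test sketches. This fixes every route, because fine tests use neither labels nor estimates. The test sketches of later ladders are independent of ladder $\ell$, so Lemma B.3 still applies.

At most $4nDK_\ell$ instances receive their last answer from ladder $\ell\ge1$. For $\ell<L$, they are absorbed by ladder $\ell+1$. For $\ell=L$, we have $T\le nDK_L$. By Lemma B.3 and (6), their total contribution is at most
$$CnD\sum_{\ell=1}^LK_\ell\tau_\ell^2\le CnD(L+\Lambda)\le Cn\log n\log T.\qquad∎$$

### B.2 Proof of Theorem 4.2

Draw the label copies separately for each candidate. The rounds and surviving candidates that reach ladder $\ell$ depend only on earlier ladders. Candidates climb together, so absorption into a mini-batch on rung $d$ depends only on tests below rung $d$.

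Thus Lemma B.1 holds unchanged, and so do Lemmas B.2 and B.3. Their union bounds now range over at most $nT\le T^2$ candidate pairs. The exceptional event again contributes $O(1)$.

When all answers of ladder $\ell$ have error at most $\rho_\ell$, a best candidate survives, and every survivor has score within $4\rho_\ell$ of it. Since $\sigma$ is $1/4$-Lipschitz, the loss in click probability totals at most
$$N_{\rm c}+\sum_{\ell=1}^LnDK_\ell\rho_{\ell-1}+T\rho_L.$$
If $L>1$, then $T\le nDK_L<4T$, and the last two terms are $O(\sqrt{nTD\Lambda})$. If $L=1$, then $T\le nDK_1=O(n\Lambda\log^3n)$, and the trivial bound $T$ suffices. ∎

## C Lower Bounds for Local Learners

Let $S\subseteq\mathbb Z_M\setminus\{0\}$. An *$S$-matching family* of size $k$ consists of vectors $\mathbf u_m,\mathbf v_m\in\mathbb Z_M^h$, for $m\le k$, such that
$$\mathbf u_m\cdot\mathbf v_m=0,\qquad\mathbf u_{m'}\cdot\mathbf v_m\in S\quad(m'\ne m).$$
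Let $\chi=e^{2\pi\mathrm i/M}$ and $q\ge|S|+1$. Define
$$Q(X)=\prod_{s\in S}\frac{X-\chi^s}{1-\chi^s}=\sum_{j=0}^{q-1}c_jX^j,\qquad\kappa=\max\{1,|c_0|,\dots,|c_{q-1}|\}.$$
If $S=\mathbb Z_M\setminus\{0\}$ and $q=M$, then every $c_j$ equals $1/M$, so $\kappa=1$.

We use two published results.

* **Van Trees inequality [14].** Let a scalar parameter have a continuously differentiable prior density that vanishes at the ends of its supporting interval and has Fisher information $J$. If the data come from a regular model with Fisher information at most $I$, every estimator has Bayes mean squared error at least $1/(I+J)$.
* **Grolmusz's families [15], in the form used in [10].** For large $h$, there is a $\{1,3,4\}$-matching family in $\mathbb Z_6^h$ of size at least $\exp(c(\log h)^2/\log\log h)$.

**Lemma C.1.** *Given an $S$-matching family of size $k$ and $q\ge2$, put $n_0=qM^h$. If $n\ge n_0$ and $T\ge n_0k$, every local learner for $q$ effects has worst-case regret at least*
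$$c_\kappa\,\frac{n_0k}q\,\log\Big(1+\frac T{n_0k^3}\Big),$$
*where $c_\kappa>0$ depends only on $\kappa$.*

*Proof.* Use entities $(j,z)$, where $j\in\{0,\dots,q-1\}$ is the type and $z\in\mathbb Z_M^h$. Let $a=1/(k\kappa)$. Draw $\mu_1,\dots,\mu_k$ independently from the density $a^{-1}\cos^2(\pi\mu/2a)$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. Set
$$\beta_{(j,z)}=\sum_{m=1}^k\mu_m\operatorname{Re}\big(c_j\chi^{\mathbf u_m\cdot z}\big)\in[-1,1].$$
The tuple $E(m,z)=\{(j,z+j\mathbf v_m):0\le j<q\}$ has score
$$\sum_{m'}\mu_{m'}\operatorname{Re}\Big(\chi^{\mathbf u_{m'}\cdot z}\,Q(\chi^{\mathbf u_{m'}\cdot\mathbf v_m})\Big)=\mu_m\cos\frac{2\pi\,\mathbf u_m\cdot z}M.\tag{14}$$
A character has mean 0 or 1, so the squared cosine averages at least $1/2$ over $z$. Hence the cosine has magnitude at least $1/2$ for at least a third of all $z$. Call those tuples *informative*.

The traffic has $k$ phases. Phase $m$ presents each tuple $E(m,z)$ exactly $R=\lfloor T/(kM^h)\rfloor\ge T/(n_0k)$ times. Any remaining rounds are filled with arbitrary tuples from this list. Every round has nonnegative expected regret. In the linear model, take labels in $\{-2,2\}$ with mean (14). In either model, a label has Fisher information at most 1 about its score.

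By (14), the labels of earlier phases are independent of $\mu_m$. The tuples within a phase are pairwise disjoint. So, at the $r$-th presentation of a tuple, its records depend only on the learner's randomness, the earlier phases, and that tuple's own $r-1$ labels from this phase.

For an informative tuple, the prior of its score has Fisher information at most $J=4\pi^2\kappa^2k^2$. By the van Trees inequality, every estimate of that score has mean squared error at least $1/(r-1+J)$.

In the linear model, this error is the regret. In the logistic model, Pinsker's inequality bounds the regret below by $2(\sigma(\hat s_t)-\sigma(s_t))^2$. This is at least an absolute constant times the squared error of $\hat s_t$ clipped to $[-1,1]$.

Summing over rounds, the regret averaged over the prior is at least
$$c\,kM^h\sum_{r=1}^R\frac1{r-1+J}\ge c\,kM^h\log(1+R/J).$$
Concavity of the logarithm gives the stated bound, and some fixed $\beta$ attains at least this average. ∎

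### C.1 Proof of Theorem 4.3

In each case, take the largest $h$ with $n_0\le n$.

**(a)** Let $M=q$ and $S=\mathbb Z_q\setminus\{0\}$. For each subset $F\subseteq\{1,\dots,h-1\}$ of size $q-1$, put $\mathbf u_F=\mathbf v_F=(\mathbf 1_F,1)$. The inner product $|F\cap F'|+1$ vanishes modulo $q$ exactly when $F=F'$.

Thus $k=\binom{h-1}{q-1}=\Theta((\log n)^{q-1})$ and $n_0\ge n/q$. Since $k=n^{o(1)}$ and $T\ge n^{1+\epsilon}$, the logarithm in Lemma C.1 is at least $c\log T$.

**(b)** Use Grolmusz's family with $M=6$. It has $|S|=3$, so any $q\ge4$ is allowed, and $\kappa$ is an absolute constant. Here $n_0\ge n/6$ and $h=\Theta(\log n)$. After discarding vectors if necessary, we may take
$$k=\Big\lfloor\exp\Big(c\,\frac{(\log\log n)^2}{\log\log\log n}\Big)\Big\rfloor=n^{o(1)}.$$
Apply Lemma C.1, and absorb constant factors by decreasing $c$.

**(c)** We use a sphere construction, as in [5, 9]. Fix an integer $r\ge1$. Put $H=h^r$, $M=q=hH^2$ and $S=\mathbb Z_M\setminus\{0\}$.

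At least $H^{h-1}/q$ points $\mathbf a\in\{0,\dots,H-1\}^{h-1}$ share a squared norm $\nu$. For these points, set $\mathbf u_{\mathbf a}=(\mathbf a,1)$ and $\mathbf v_{\mathbf a}=(-\mathbf a,\nu)$. Over the integers,
$$\mathbf u_{\mathbf a'}\cdot\mathbf v_{\mathbf a}=\tfrac12\|\mathbf a-\mathbf a'\|^2\in\{0,\dots,M-1\},$$
and this is zero only when $\mathbf a=\mathbf a'$.

We obtain $q\le(\log n)^{2r+1}$, $n_0=q^{h+1}=n^{1-o(1)}$, and a family of size $k=n^{r/(2r+1)-o(1)}\le\sqrt n$. For $T\ge n^3$, we have $T/(n_0k^3)\ge T^{1/6}$. Taking $r=\lceil1/\epsilon\rceil$ in Lemma C.1 gives $R_T\ge n^{3/2-\epsilon}\log T$. ∎
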